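\documentclass[11pt]{article}
\title{Local Solutions of $L_0$ Penalized Interaction Selection\\ Are Consistent at the Minimal Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\def\qed{\hfill$\diamondsuit$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GIC}{{\rm GIC}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\bD}{{\bm\Delta}}
\newcommand{\bO}{{\bm\Omega}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bG}{{\bf G}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
The SHL0 method of Zhang (2024) selects main effects and interactions under the strong hierarchy by a local search on an $L_0$ penalized likelihood. Its main theorem states that local solutions are consistent when each term is charged $(4+\epsilon)\log p$. It requires $\log p=O(n^d)$ with $d<1/4$ and squared signals well above $n^{-1/2}$. We show that a charge of $(2+\epsilon)\log(p\vee m^2)$ is enough, where $m$ is the number of active variables. For normal, binomial, and Poisson responses, the true model is then the only sparse local solution with probability tending to one. Squared signals may be of order $(\log p)/n$, and $\log p$ may be any $o(n)$ sequence. The dependence between columns is restricted only by sparse eigenvalue bounds, whose ratio is an arbitrary constant. In the normal model, the charge is minimal for every such design, and the signal constant for interactions is exact in the worst case. We also show that eigenvalue bounds on the candidate models alone do not exclude false local solutions at the charge $(4+\epsilon)\log p$.
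\end{abstract}

\section{Introduction}
\label{sec:introduction}

A regression with $n$ observations and $p\gg n$ variables has far too many submodels with interactions for an exhaustive search. In practice a selection criterion is optimized locally, so its local solutions are the objects whose behavior matters. To be specific, let ${\bm x}_1,\dots,{\bm x}_p\in\R^n$ be fixed explanatory variables. A {\it term} $t$ is either a main effect $j\in\{1,\dots,p\}$ or an interaction $(j,j')$ with $j<j'$. The column of an interaction is the entrywise product ${\bm x}_{(j,j')}={\bm x}_j\circ{\bm x}_{j'}$. The responses $y_1,\dots,y_n$ are independent, with likelihood in $\eta_i$ proportional to $\exp\{[y_i\eta_i-b(\eta_i)]/\phi\}$, and
\begin{equation}
\label{eq:model}
{\bm\eta}=\beta_0{\bm 1}+\sum_t{\bm x}_t\beta_t .
\end{equation}
We treat three families: the normal, with $\phi$ known or estimated; the binomial, with a fixed number of trials; and the Poisson. The last two have $\phi=1$. True values carry a star, and $S=\{t:\beta_t^*\ne0\}$.

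The {\it strong hierarchical} (SH) restriction allows an interaction only together with both of its main effects. Several regularization methods enforce it \cite{bien2013,choi2010,hao2018,she2018}. Zhang \cite{zhang2024} proposed the \textsf{SHL0}, which charges $\kappa$ units of deviance per term and moves between SH models until no neighbor is better. The main result of that article (Theorem 11) says that every local solution returned by the search is consistent and has the oracle properties if $\kappa=(4+\epsilon)\log p$ or $\kappa=\log p\log\log n$. It assumes bounded eigenvalues of the information matrices of the candidate models. It also assumes that the normalized Kullback--Leibler gain per true term is at least of order $n^{-v}$. Here $v<1/2$ for polynomial $p$, and $v<1/4-d$ when $\log p\asymp n^d$ with $d<1/4$.

We determine how far this theorem can be taken. Let $m$ be the number of variables that occur in $S$.
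\begin{enumerate}
\item {\it Penalty.} All sparse local solutions equal the true model as soon as $\kappa\ge(2+\epsilon)\log(p\vee m^2)$. This halves the penalty whenever $m\le\sqrt p$, and in particular when $p\ge n^2$. Below $(2-\epsilon)\log(p\vee m^2)$, the true normal model is not even a local solution. Thus local and global optimization have the same critical penalty.
\item {\it Signal and dimension.} Squared coefficients of order $\kappa/n$ suffice, with explicit constants that are attained by examples. For bounded sparsity, the only restriction on $p$ in regular designs is $\log p=o(n)$.
\item {\it Design.} We use no incoherence or irrepresentable condition, and the Gram matrix need not be sparse. The upper eigenvalue bound is imposed on sets larger than the candidate models by a constant factor. Without this enlargement, false local solutions can exist at $\kappa=a\log p$ for every fixed $a>4$.
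\end{enumerate}

Section~\ref{sec:related} discusses earlier results, and Section~\ref{sec:method} describes the criterion and the search. The positive results are in Section~\ref{sec:theory}, and the matching negative results are in Section~\ref{sec:sharp}. Section~\ref{sec:conclusion} is a short conclusion. The Appendix contains the proofs.

\section{Related Work}
\label{sec:related}

For main effects, a charge slightly above $2\log p$ is known to make the {\it global} minimizer consistent. This is the theory of the extended BIC \cite{chen2008,foygel2011,luo2011}; see \cite{lee2024} for recent Bayesian counterparts in generalized linear models. Those proofs compare each candidate with the true model. A candidate can lose that comparison and still beat all of its neighbors, so they do not describe local solutions.

The closest results on the whole model space are those of Yang, Wainwright, and Jordan \cite{yang2016} and Zhou et al.\ \cite{zhou2022}. For normal regression on main effects, they prove that a model posterior is unimodal and deduce bounds on mixing times. Their penalty must exceed a multiple of the largest squared partial score of the noise over all models of size at most $K$. In general this quantity is only bounded by a multiple of $K\log p$. Bachoc, Blanchard, and Neuvial \cite{bachoc2018} show that the corresponding maximum can be at least of order $K$ for well-conditioned designs. Hence that route cannot give a penalty of order $\log p$ for large $K$ from eigenvalue bounds. We bound an average of the statistics within each model instead.

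Zhang and Zhang \cite{zhangzhang2012} show that sparse local solutions of concave penalized least squares coincide with the oracle estimator under sparse eigenvalue conditions. Loh and Wainwright \cite{loh2015} bound the error of stationary points for more general losses. In both, the concavity of the penalty is limited by the curvature of the loss. Related algorithms are the forward-backward method \cite{zhang2011}, local combinatorial search \cite{hazimeh2020}, and splicing \cite{zhu2020,zhu2023}, the last with a criterion of order $\log p\log\log n$. Our treatment of omitted terms starts from the comparison between gradient and curvature used in \cite{zhangzhang2012,zhang2011}. Exact constants are known for the sequence model \cite{butucea2018}, and for purpose-built procedures when the Gram matrix is sparse \cite{jin2014}. We know of no earlier result that reaches the minimal penalty for all local solutions under eigenvalue bounds alone, even without interactions.

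Three other ideas are borrowed. Counting the columns correlated with a vector by an upper sparse eigenvalue is familiar from the LASSO \cite{zhanghuang2008}. Encoding a set by a small fingerprint and a few choices within a short list is the principle of the container method \cite{balogh2015,kleitman1982,saxton2015}. Random selection of a nearly orthogonal subfamily is used in \cite{bourgain1987}.

\section{Method}
\label{sec:method}

The procedure is that of \cite{zhang2024}, and we change only its tuning. For a term $t$, let $\bar t=\{j\}$ if $t=j$, and $\bar t=\{j,j',(j,j')\}$ if $t=(j,j')$. Put $\omega_t=|\bar t|\in\{1,3\}$. A {\it model} is a set $\alpha$ of terms with $\bar t\subseteq\alpha$ for every $t\in\alpha$. The intercept is always fitted and is not counted. The target is $\alpha^*=\bigcup_{t\in S}\bar t$, so the true coefficients need not obey the SH restriction. Terms outside $\alpha^*$ are called {\it false}. Let $s=|\alpha^*|$, and set $s=m=1$ if $S$ is empty. Then $s\le m^2$.

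\subsection{Criterion}

Let $\ell(\alpha)$ be the supremum of the loglikelihood under $\alpha$, taken also over $\phi$ when $\phi$ is estimated. With tuning parameter $\lambda=\kappa/n$, the \textsf{SHL0} ranks models by
\begin{equation}
\label{eq:gic}
\GIC(\alpha)=-2\ell(\alpha)+\kappa|\alpha|.
\end{equation}
We do not assume that the supremum is attained in every model.

\subsection{Tuning Parameter}

Put $\Lambda=\log(p\vee m^2)$. We require
\begin{equation}
\label{eq:kappa}
\kappa\ge(2+\epsilon)\Lambda
\end{equation}
for some $\epsilon>0$. The two parts of $\Lambda$ correspond to the two ways of enlarging $\alpha^*$ by a single term: a new main effect, or an interaction of two active variables. Since $\Lambda\le2\log p$, both choices in \cite{zhang2024} satisfy \eqref{eq:kappa}. Any upper bound on $m$ can replace $m$. When $p\ge n^2$, the choice $\kappa=(2+\epsilon)\log p$ involves no unknown quantity.

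\subsection{Computation}

There are two kinds of moves. {\it Adding} $t\notin\alpha$ gives $\alpha\cup\bar t$. {\it Deleting} an interaction removes it alone, while deleting a main effect also removes every interaction that involves it. A model is a {\it local solution} if no move lowers \eqref{eq:gic}. The F1LS strategy of \cite{zhang2024} takes the first improving move in some order, and the B1LS strategy takes the best one. Either can be run on all variables or on a screened subset.

We call a move {\it correcting} if it adds a term of $S$ or deletes a false term. A correcting move from $\alpha$ to $\tilde\alpha$ introduces no false term, and it reduces $|\alpha\triangle\alpha^*|$ by exactly $|\alpha\triangle\tilde\alpha|$.

\section{Theoretical Properties}
\label{sec:theory}

Limits are taken as $n,p\to\infty$. The response family and the numbers $\epsilon,M,c_1,\dots,c_4$ are fixed. Everything else may vary with $n$.

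We first standardize the columns by the Fisher information. Let ${\bf W}={\rm diag}\{b''(\eta_i^*)/\phi^*\}$, and let $\bar x_t$ be the ${\bf W}$-weighted mean of ${\bm x}_t$. Assuming that no column is constant, put
\[
\sigma_t=\|{\bf W}^{1/2}({\bm x}_t-\bar x_t{\bm 1})\|,\qquad
{\bm q}_t=\frac{{\bm x}_t-\bar x_t{\bm 1}}{\sigma_t},\qquad
{\bm q}_0=\frac{\bm 1}{\|{\bf W}^{1/2}{\bm 1}\|}.
\]
Then \eqref{eq:model} reads ${\bm\eta}={\bf Q}\bt$, where ${\bf Q}$ has these columns and $\theta_t=\sigma_t\beta_t$. In regular designs $\sigma_t\asymp\sqrt n$. Define
\[
F(\bt)=\frac1{\phi^*}\sum_{i=1}^n[y_i\eta_i-b(\eta_i)],\qquad
{\bf H}(\bt)=-\nabla^2F(\bt),\qquad \bG={\bf H}(\bt^*).
\]
Thus $\bG$ is the Gram matrix of the unit vectors $\bu_t={\bf W}^{1/2}{\bm q}_t$, and $\bu_0$ is orthogonal to the others. With ${\bm\mu}^*={\rm E}({\bm y})$, the residual $\bz={\bf W}^{-1/2}({\bm y}-{\bm\mu}^*)/\phi^*$ has mean zero and identity covariance. The score $\bxi=\nabla F(\bt^*)$ has entries $\xi_t=\bu_t^\top\bz$.

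For a set $T$ of terms, let $T^+=T\cup\{0\}$, and let $\bG_T$ and ${\bf H}_T$ be the principal submatrices indexed by $T^+$. Write $\bO_T=\bG_T^{-1}$. These matrices are padded with zeros when they act on full vectors. The space $\R^J$ consists of the vectors that vanish outside $J$, and $\bv_J$ is the projection of $\bv$ onto it. Let $\bP_T$ project onto the span of $\{\bu_t:t\in T^+\}$, and put
\[
R(T,J)=\|(\bP_T-\bP_{T\setminus J})\bz\|,\qquad J\subseteq T .
\]
Its square is the amount of noise explained by $J$ given the rest of $T$.

Let $K\ge s\vee3$ be an integer. A set $T$ is {\it admissible} if it has at most $K$ false terms, which implies $|T|\le2K$. Every model of size at most $K$ is admissible. We use the following conditions, with $0<c_1\le1\le c_2$ and $M\ge2$.

\begin{itemize}
\item[(C1)] $\lambda_{\min}(\bG_T)\ge c_1$ for admissible $T$, and $\lambda_{\max}(\bG_T)\le c_2$ for $|T|\le MK$.
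\item[(C2)] There is $\nu=\nu_n\ge0$ such that $\|{\bf H}_T(\bt^*+\bv)-\bG_T\|\le\nu\|\bv\|$ in operator norm, for all admissible $T$ and all $\bv\in\R^{T^+}$ with $\nu\|\bv\|\le1$. Moreover, $K\kappa=o(n_*)$ and $\nu^2s^2=o(\kappa)$, where $n_*=n\wedge\nu^{-2}$.
\item[(C3)] For a binomial response, $\|{\bm q}_t\|\le c_3$ for $t\in S$. For a Poisson response, $\|{\bm q}_t\|_\infty\le c_3n^{-1/2}$ for $t\in S$, and $\sum_i\mu_i^*\le c_3n$.
\end{itemize}

Condition (C1) is a sparse Riesz condition \cite{zhanghuang2008} at the true parameter only. For a normal response we take $\nu=0$, so (C2) and (C3) reduce to $K\kappa=o(n)$. Otherwise (C2) is a smoothness condition of the kind used for global solutions \cite{foygel2011}. Because $|b'''|\le b''$, one can take $\nu=O(\sqrt{K/n})$ whenever the entries of ${\bf Q}$ are $O(n^{-1/2})$. For a binomial response, H\"older's inequality gives $\nu=O(n^{-1/2})$ if $\|{\bf Q}\bv\|_3^3=O(n^{-1/2})$ uniformly over unit vectors with admissible support. It then suffices that $K\kappa=o(n)$ and $s^2=o(n\kappa)$.

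We begin with a tail bound that has the exact normal constant.

\begin{lem}
\label{lem:tail}
Assume (C1), (C2), and $\kappa\ge2\Lambda$, and fix $\delta\in(0,1]$. For all large $n$, all admissible $T$, all $J\subseteq T$, and all $0<x\le8K\kappa$,
\begin{equation}
\label{eq:tail}
\Pr\{R(T,J)>(1+\delta)\sqrt{2x}\}\le(9/\delta)^{|J|}e^{-x}.
\end{equation}
With probability tending to one, all such $T$ and $J$ satisfy
\begin{equation}
\label{eq:crude}
R(T,J)\le6\sqrt{(|T\triangle\alpha^*|+|J|)\log p}.
\end{equation}
\end{lem}

The difficulty with local solutions is that the statistic of $J$ depends on the other selected terms. If there are $k$ of them, a union bound pays a multiple of $k\log p$ for their identity. The next lemma, which is deterministic, reduces this cost to a multiple of $k$.

\begin{lem}
\label{lem:cover}
(Few conditioning sets). For each $\delta\in(0,1]$ there are $M$ and $N$, depending only on $\delta,c_1,c_2$, such that (C1) implies the following. Let $1\le k\le2K$, let $T_0$ be admissible, and let $J\subseteq T_0$ with $|J|\le k$. There is a nonrandom family ${\cal F}$ of at most $N^k$ admissible supersets of $T_0$ such that
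\[
R(U,J)\le\max_{T\in{\cal F}}R(T,J)+\delta R(U,U\setminus T_0)
\]
for every $\bz$ and every admissible $U\supseteq T_0$ with $|U\setminus T_0|\le k$.
\end{lem}

For a model $\alpha$, we write from now on
\begin{equation}
\label{eq:ABU}
A=\alpha\setminus\alpha^*,\qquad B=S\setminus\alpha,\qquad U=\alpha\cup S,\qquad k=|A|+|B|.
\end{equation}
Then $k\ge1$ unless $\alpha=\alpha^*$. A {\it block} of $\alpha$ is either a false main effect together with all of its interactions in $\alpha$, or a single false interaction of two active variables. One correcting move deletes a block. The blocks form a family ${\cal D}$ of subsets of $A$, and each term of $A$ lies in one or two of them.

\begin{lem}
\label{lem:uniform}
For each $\zeta\in(0,1)$ there is $M=M(\zeta,c_1,c_2)$ such that (C1), (C2), and $\kappa\ge2\Lambda$ imply the following with probability tending to one. For every admissible model $\alpha\ne\alpha^*$ and every subfamily of its blocks, with union $J$ and sum of sizes $r$,
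\begin{align}
R(U,B)&\le\sqrt{2|B|\log s}+\zeta\sqrt{k\kappa},\label{eq:RB}\\
R(\alpha,J)&\le\sqrt{2r\Lambda+2|B|\log s}+\zeta\sqrt{k\kappa}.\label{eq:RJ}
\end{align}
If $\kappa/\log p\to\infty$, then $M=2$ suffices.
\end{lem}

The signal condition involves only the conditioning of the true terms. Let $c_0\in[c_1,1]$ satisfy $\ba^\top\bO_T\ba\le\|\ba\|^2/c_0$ for all $\ba\in\R^S$ and all admissible $T\supseteq S$. One can always take $c_0=c_1$. We require
\begin{equation}
\label{eq:signal}
\sigma_t|\beta_t^*|\ge(1+\epsilon)\sqrt{\omega_t}\,\tau\quad\text{for all }t\in S,
\qquad
\tau=\frac{\sqrt\kappa}{c_0}+\sqrt{\frac{2\log s}{c_0}}.
\end{equation}

\begin{thm}
\label{thm:main}
(No false local solutions). For every $\epsilon\in(0,1]$ and $0<c_1\le1\le c_2$ there is $M=M(\epsilon,c_1,c_2)$ with the following property. Assume (C1)--(C3), \eqref{eq:kappa}, and \eqref{eq:signal}. Then, with probability tending to one, every admissible model $\alpha\ne\alpha^*$ has a correcting move to a model $\tilde\alpha$ with
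\[
\GIC(\tilde\alpha)\le\GIC(\alpha)-\frac{\epsilon\kappa}{8}\,|\alpha\triangle\tilde\alpha| .
\]
If $\kappa/\log p\to\infty$, then $M=2$ suffices.
\end{thm}

The proof first shows that a model without such a move omits few true terms relative to its number of false terms. It then keeps each block with a small probability. The retained blocks behave on average as if they were orthogonal, so their deletion statistics add up to nearly $r\kappa$. This contradicts \eqref{eq:RJ}. The same proof applies with $\Lambda=\log p$ when only main effects are candidates.

\begin{cor}
\label{cor:oracle}
(Consistency and oracle properties). Under the assumptions of Theorem~\ref{thm:main}, the following hold with probability tending to one.
\begin{itemize}
\item[(a)] $\GIC(\alpha)\ge\GIC(\alpha^*)+(\epsilon\kappa/8)|\alpha\triangle\alpha^*|$ for every admissible model $\alpha$.
\item[(b)] $\alpha^*$ is the unique admissible local solution. This remains true if the search is confined to any set of variables, possibly data-dependent, that contains the active ones.
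\item[(c)] The estimates of ${\bm\beta}$ and $\phi$ at that solution exist and equal the maximum likelihood estimates under $\alpha^*$.
\end{itemize}
\end{cor}

Part (b) covers every starting model and every order of moves, provided the search ends at an admissible model. For the B1LS, this proviso can be proved, and no screening is needed.

\begin{cor}
\label{cor:greedy}
In addition to the assumptions of Theorem~\ref{thm:main}, suppose that $s\log n=o(K)$ and $\Pr\{\ell(\alpha^*)-\ell(\emptyset)\le c_4n_*\}\to1$. Run the B1LS on all variables from the empty model, with no bound on the model size. With probability tending to one, it stops at $\alpha^*$ after $O(s\log n)$ moves.
\end{cor}

The added likelihood condition holds for a normal response with bounded signal-to-noise ratio, and for a binomial response whenever $\nu=O(n^{-1/2})$.

\section{Sharpness}
\label{sec:sharp}

In this section the response is normal, with known or estimated variance, and $\epsilon\in(0,1)$. The first result shows that no design satisfying (C1) permits a smaller penalty.

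\begin{thm}
\label{thm:penalty}
(Minimal penalty). Assume (C1) with $M=2$, $K\to\infty$, $K=o(n)$, and $s\le p/2$. If $\kappa\le(2-\epsilon)\Lambda$, then with probability tending to one $\alpha^*$ is not a local solution, and hence not a global solution.
\end{thm}

The second result concerns the constants in \eqref{eq:signal}.

\begin{thm}
\label{thm:signal}
(Minimal signal). Fix $c\in(0,1]$. Let $\kappa\ge(2+\epsilon)\log p$, $K\ge5$, and $K\kappa+K^2\log p=o(n)$. There are designs with entries $\pm1$ that have the following two properties. For every fixed $M$, the eigenvalues of all $\bG_T$ with $|T|\le MK$ lie in $[c-o(1),2]$. If $\sigma_t\beta_t^*=(1-\epsilon)\sqrt{\omega_t\kappa}/c$ for $t\in S$, then the empty model is a local solution with probability tending to one in each of these cases: (i) $S=\{(1,3),(2,3)\}$; (ii) $S=\{1,2\}$ and $c\ge2/3$.
\end{thm}

Here $s$ is bounded and one can take $c_0=c-o(1)$. Hence the leading constant in \eqref{eq:signal} is exact for interactions at every $c_0$, and for main effects when $c_0\ge2/3$.

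We can also compare \eqref{eq:signal} with what any method needs. Suppose that exactly one of $N$ terms is nonzero, with $\theta_t^{*2}=(2-\epsilon)\log N$. Each alternative has Kullback--Leibler divergence $\theta_t^{*2}/2$ from the intercept model, so Fano's inequality rules out uniformly consistent selection. Thus $\theta_t^{*2}$ must be at least about $2\log p$ for a main effect and $4\log p$ for an interaction. When $\log s=o(\log p)$, Theorem~\ref{thm:main} needs about $2c_0^{-2}\log p$ and $6c_0^{-2}\log p$. The order is therefore optimal, and for main effects with $c_0\to1$ so is the constant.

The last result shows that $M$ cannot be a universal constant.

\begin{thm}
\label{thm:order}
(Order of the eigenvalue bound). Fix $a>4$ and an integer $K>1+a/2$. Let $\kappa=a\log p$, $\log p=o(n)$, and ${\bm\beta}^*={\bm 0}$. There are bounded designs that satisfy (C1) for every fixed $M$ and large $n$, with $c_1=1/(100K^4)$ and $c_2=MK$, for which a local solution consisting of $K$ false main effects exists with probability tending to one.
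\end{thm}

In this example all candidate models have eigenvalues bounded away from zero and infinity, yet false local solutions survive at $(4+\epsilon)\log p$. The statement concerns the criterion without screening. It does not say that a search from the empty model reaches the false solution.

\section{Conclusion}
\label{sec:conclusion}

Under sparse eigenvalue bounds, the penalty that makes the true model a local solution of the \textsf{SHL0} also makes it the only sparse one, and this holds at the optimal order of signal strength. The result is asymptotic, and the factor $M$ given by the proof is large. We allow $K=o(n/\kappa)$ false terms in regular cases, whereas \cite{zhang2024} works with candidate sizes $o(n)$. We do not treat responses outside the three families, nor the sure screening property, which Corollary~\ref{cor:greedy} does not need.

\appendix
\section{Proofs}

We first record some linear algebra. For admissible $T$, $J\subseteq T$, and $\ba\in\R^J$, put $\bw(\ba,T)={\bf W}^{1/2}{\bf Q}\bO_T\ba$. This is the only vector in the range of $\bP_T$ whose inner product with $\bu_t$ equals $a_t$ for every $t\in T^+$. As $\ba$ varies, it fills the range of $\bP_T-\bP_{T\setminus J}$. Also, $\bP_T\bw(\ba,T')=\bw(\ba,T)$ for admissible $T'\supseteq T$. Its squared norm is $\ba^\top\bO_T\ba$, and its inner product with $\bz$ is $\ba^\top\bO_T\bxi$. Therefore
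\begin{equation}
\label{eq:dual}
|\ba^\top\bO_T\bxi|\le(\ba^\top\bO_T\ba)^{1/2}R(T,J).
\end{equation}
By (C1), every $\bw\in\R^n$ satisfies
\begin{gather}
c_1\|\bP_T\bw\|^2\le\sum_{t\in T^+}(\bu_t^\top\bw)^2\le c_2\|\bP_T\bw\|^2
\quad\text{for admissible }T,\label{eq:frame}\\
\big|\{t\ne0:(\bu_t^\top\bw)^2>c_2\|\bw\|^2/d\}\big|<d
\quad\text{for integers }1\le d\le MK.\label{eq:heavy}
\end{gather}
Indeed, $d$ terms violating \eqref{eq:heavy} would give an eigenvalue above $c_2$.

We use two standard facts \cite[Sections 4.2 and 7.2]{vershynin2018}. A ball or sphere of radius $\varrho$ in $\R^d$ has a $\delta$-net of at most $(1+2\varrho/\delta)^d$ points. By Slepian's inequality, if $N\to\infty$ jointly normal standard variables have pairwise correlations at most $\delta\in[0,1)$, then their maximum is at least $(1-o_p(1))\sqrt{2(1-\delta)\log N}$.

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:tail}.} Let $\bw={\bf W}^{1/2}{\bf Q}\bv$ be a unit vector with $\bv\in\R^{T^+}$. Then $\bv^\top\bG\bv=1$ and $\|\bv\|^2\le1/c_1$. Put $h=\sqrt{2x}$, so that $\nu h\to0$ uniformly by (C2). The cumulant formula of the exponential family gives, for large $n$,
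\[
\log{\rm E}\,e^{h\bw^\top\bz}=h^2\int_0^1(1-r)\,\bv^\top{\bf H}(\bt^*+rh\bv)\bv\,dr\le(1+\delta)x.
\]
Markov's inequality yields $\Pr\{\bw^\top\bz>(1+\delta/2)h\}\le e^{-x}$. Apply this to a $(\delta/4)$-net of the unit sphere in the range of $\bP_T-\bP_{T\setminus J}$. The net has at most $(9/\delta)^{|J|}$ points, and the maximum over it is at least $(1-\delta/4)R(T,J)$. Since $1+\delta/2\le(1+\delta)(1-\delta/4)$, we obtain \eqref{eq:tail}.

At most $\{p(p+1)\}^l\le p^{3l}$ pairs $(T,J)$ have $|T\triangle\alpha^*|+|J|=l$, and only $l\le4K$ occurs. Take $\delta=1$ and $x=4l\log p$. The probability that \eqref{eq:crude} fails is at most $\sum_{l\ge1}(9/p)^l\to0$. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:cover}.} We may assume $J\ne\emptyset$. Let $L=\lceil18c_2/(c_1\delta^2)\rceil$ and $M=2L$. Let ${\cal H}(\bw)$ be the set in \eqref{eq:heavy} with $d=Lk$. Fix a $(\delta\sqrt{c_1}/2)$-net of the ball of radius $\sqrt{c_2}$ in $\R^J$. For each $\ba$ in the net, consider all chains of admissible sets that start at $T_0$ and satisfy
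\[
T_i\subseteq T_{i+1}\subseteq T_i\cup{\cal H}(\bw(\ba,T_i)),\qquad i=0,\dots,L-1 .
\]
Let ${\cal F}$ consist of their endpoints $T_L$. A chain may stay constant from any stage on, so ${\cal F}$ contains every member of every chain. By \eqref{eq:heavy}, each stage has at most $2^{Lk}$ choices. Hence $|{\cal F}|\le N^k$ with $N=2^{L^2}(1+4\sqrt{c_2/c_1}/\delta)$.

Now fix $U$ and $\bz$. Choose $\ba'\in\R^J$ such that $\bw'=\bw(\ba',U)$ is a unit vector with $\bw'^\top\bz=R(U,J)$. By \eqref{eq:frame}, $\|\ba'\|^2\le c_2$. Thus some $\ba$ in the net gives a vector $\bw=\bw(\ba,U)$ with $\|\bw-\bw'\|\le\delta/2$ and $\|\bw\|\le3/2$. Follow the chain
\[
\bw_i=\bw(\ba,T_i)=\bP_{T_i}\bw,\qquad T_{i+1}=T_i\cup\{U\cap{\cal H}(\bw_i)\}.
\]
There are at most $k$ terms $t\in U\setminus T_{i+1}$. Each of them has $\bu_t^\top\bw=0$ and $(\bu_t^\top\bw_i)^2\le c_2\|\bw\|^2/(Lk)$. Also, $\bP_{T_{i+1}}(\bw-\bw_i)=\bw_{i+1}-\bw_i$. Applying \eqref{eq:frame} on $U$ and on $T_{i+1}$ gives
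\[
c_1\|\bw-\bw_i\|^2\le\sum_{t\in U^+}\{\bu_t^\top(\bw-\bw_i)\}^2\le c_2\|\bw_{i+1}-\bw_i\|^2+\frac{c_2\|\bw\|^2}{L}.
\]
The increments $\bw_{i+1}-\bw_i$ are projections of $\bw$ onto mutually orthogonal subspaces. So one of them has squared norm at most $\|\bw\|^2/L$. For that $i$,
\[
\|\bw-\bw_i\|^2\le\frac{2c_2\|\bw\|^2}{c_1L}\le\frac{\delta^2}4,
\qquad\text{and hence}\qquad \|\bw'-\bP_{T_i}\bw'\|\le\delta .
\]
The vector $\bP_{T_i}\bw'=\bw(\ba',T_i)$ has norm at most one, so its inner product with $\bz$ is at most $R(T_i,J)$. The vector $\bw'-\bP_{T_i}\bw'$ lies in the range of $\bP_U-\bP_{T_0}$, so its inner product with $\bz$ is at most $\delta R(U,U\setminus T_0)$. Adding the two bounds proves the lemma. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:uniform}.} Let $Z=\alpha^*\setminus U$. Each element of $Z$ is a main effect of an interaction in $S$. By the SH restriction, that interaction is not in $\alpha$, so it belongs to $B$. Thus $|Z|\le2|B|$, and at most $(4s)^l$ pairs $(B,Z)$ have $|B|=l$. The pair determines $U\cap\alpha^*=\alpha^*\setminus Z$ and $\alpha\cap\alpha^*=\alpha^*\setminus(B\cup Z)$.

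Both $U$ and $\alpha$ differ from $\alpha^*$ in at most $3k$ terms. On the event \eqref{eq:crude}, therefore,
\begin{equation}
\label{eq:crude2}
R(T,J')\le12\sqrt{k\log p}\qquad\text{for }T\in\{U,\alpha\},\ J'\subseteq T,\ |J'|\le k .
\end{equation}
This proves the lemma when $\kappa/\log p\to\infty$.

In general, we count the possible sets $J$. A block of size $d$ is specified by a variable and $d-1$ partners, or by two active variables. There are at most $p^d+m^2\le(2e^\Lambda)^d$ possibilities. The sizes of the blocks form one of at most $2^r$ compositions of $r$. So there are at most $(4e^\Lambda)^r$ possible sets $J$.

Apply Lemma~\ref{lem:cover} with $\delta=\zeta/11$. For \eqref{eq:RB}, use the pair $(U\cap\alpha^*,B)$ as $(T_0,J)$, and set $r=0$. For \eqref{eq:RJ}, use $T_0=(\alpha\cap\alpha^*)\cup J$, with $\alpha$ as the larger set. In both cases $l\le k\le2K$ and $r\le2k$. Put $x_0=l\log s+r\Lambda$. Since $\log s\le\Lambda\le\kappa/2$, we have $2x_0\le3k\kappa$. For given $(k,l,r)$, each case has at most $64^ke^{x_0}$ pairs $(T_0,J)$.

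Use \eqref{eq:tail} with $x=x_0+k\sqrt\kappa$ for every such pair and every member of its family ${\cal F}$. The total failure probability is at most
\[
\sum_{k\ge1}2(k+1)(2k+1)\,(576N/\delta)^k\,e^{-k\sqrt\kappa}\to0 .
\]
Outside this failure event, Lemma~\ref{lem:cover} and \eqref{eq:crude2} bound the left side of \eqref{eq:RB} or \eqref{eq:RJ} by
\[
(1+\delta)\sqrt{2x}+12\delta\sqrt{k\kappa/2}\le\sqrt{2x_0}+\{(\sqrt3+6\sqrt2)\delta+2\sqrt2\kappa^{-1/4}\}\sqrt{k\kappa}.
\]
The expression in braces is below $\zeta$ for large $n$. \qed

\medskip
We need one more lemma to pass from the noise to the likelihood. Let $F_\alpha$ be the supremum of $F$ on $\R^{\alpha^+}$. Put $\rho_\alpha={\rm RSS}_\alpha/(n\phi^*)$ if the normal variance is estimated, where ${\rm RSS}_\alpha$ is the residual sum of squares, and put $\rho_\alpha=1$ otherwise. In the first case, $\ell(\alpha)=-(n/2)\log\rho_\alpha$ and $F_\alpha=-n\rho_\alpha/2$ up to constants, and $\rho_\alpha>0$ almost surely for admissible $\alpha$. From $\log x\le x-1$ we obtain, in all cases,
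\begin{equation}
\label{eq:phi}
F_{\tilde\alpha}-F_\alpha\le\rho_\alpha\{\ell(\tilde\alpha)-\ell(\alpha)\}.
\end{equation}

By (C2), we can choose $h_n\to\infty$ with $h_n\le\kappa$ and $\nu h_ns=o(\sqrt\kappa)$. Let ${\cal E}$ be the event that \eqref{eq:crude} holds and $\|\bP_{\alpha^*}\bz\|^2\le h_ns$. In the normal case we also require $|\|\bz\|^2/n-1|\le n^{-1/4}$, and in the Poisson case $\sum_iy_i\le2c_3n$. Lemma~\ref{lem:tail} and the Markov and Chebyshev inequalities give $\Pr({\cal E})\to1$.

\begin{lem}
\label{lem:local}
Assume (C1)--(C3) and $\kappa\ge2\Lambda$, and let $\bar\Gamma=o(n_*/s)$ be nonrandom. Let $\alpha$ be an admissible model, and let $\Gamma\in[\kappa,\bar\Gamma]$ satisfy $2\{\ell(\alpha\cup\bar t)-\ell(\alpha)\}\le\Gamma$ for all $t\in B$. On ${\cal E}$ and for large $n$, $F$ has a maximizer $\hat\bt$ on $\R^{\alpha^+}$, and
\[
\rho_\alpha=1+o(1),\qquad |\partial_tF(\hat\bt)|=O(\sqrt\Gamma)\ \ (t\in B),\qquad
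\|\hat\bt-\bt^*\|^2+|F_\alpha-F(\bt^*)|=O(V),
\]
where $V=h_ns+|A|\kappa+|B|\Gamma$. The bounds are nonrandom and uniform in $\alpha$ and $\Gamma$.
\end{lem}

\noindent
{\bf Proof of Lemma~\ref{lem:local}.} We have $V=o(n_*)$. By \eqref{eq:frame} and \eqref{eq:crude},
\[
\|\bxi_{U^+}\|^2\le c_2\{\|\bP_{\alpha^*}\bz\|^2+R(\alpha^*\cup A,A)^2\}=O(V).
\]

For a normal response, $F$ is quadratic with Hessian $-\bG$, so $\hat\bt$ exists. Optimizing the single coordinate $t\in B$ and using \eqref{eq:phi} gives $\{\partial_tF(\hat\bt)\}^2\le\rho_\alpha\Gamma$. Hence $\bD=\hat\bt-\bt^*=\bO_U\{\bxi-\nabla F(\hat\bt)\}$ has squared norm $O(V(1+\rho_\alpha))$. If the variance is estimated, then $n\rho_\alpha=\|\bz-{\bf W}^{1/2}{\bf Q}\bD\|^2$. It follows that $|\rho_\alpha^{1/2}-1|\le o(1)(1+\rho_\alpha^{1/2})$, so $\rho_\alpha=1+o(1)$. This gives the bounds on the gradient and on $\hat\bt-\bt^*$.

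For a binomial or Poisson response, $F$ is bounded above. Let $\bt^{(l)}$ maximize $F(\bt)-\|\bt\|^2/l$ on $\R^{\alpha^+}$. As $l\to\infty$, $F(\bt^{(l)})\to F_\alpha$. The gradient of $F$ on $\alpha^+$ equals $2\bt^{(l)}/l$, which tends to zero because $\|\bt^{(l)}\|^2/l\le F_\alpha-F({\bm 0})$. In particular, the sum of the fitted means tends to $\sum_iy_i$.

Let ${\bm 1}_t$ be the coordinate vector of $t\in B$. For large $l$ and $|h|\le\sqrt\Gamma\le\sqrt n$, the diagonal entry $H_{tt}(\bt^{(l)}+h{\bm 1}_t)$ is at most a constant $C'$. By (C3), one can take $C'=c_3^2\sup b''$ in the binomial case and $C'=3c_3^3e^{c_3}$ in the Poisson case. With the appropriate sign,
\[
\Gamma\ge F(\bt^{(l)}\pm\sqrt\Gamma\,{\bm 1}_t)-F(\bt^{(l)})\ge\sqrt\Gamma\,|\partial_tF(\bt^{(l)})|-C'\Gamma/2 .
\]
So $|\partial_tF(\bt^{(l)})|=O(\sqrt\Gamma)$ for large $l$.

On $\R^{U^+}$ the function $F$ is concave, and its curvature is at least $c_1/2$ within distance $c_1/(2\nu)$ of $\bt^*$. Integrating the curvature along the segment from $\bt^*$ to $\bt^{(l)}$ gives
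\[
\frac{c_1}2\min\Big\{\|\bt^{(l)}-\bt^*\|,\frac{c_1}{2\nu}\Big\}\le\|\{\bxi-\nabla F(\bt^{(l)})\}_{U^+}\|=O(\sqrt V)=o(1/\nu).
\]
Thus $\|\bt^{(l)}-\bt^*\|^2=O(V)$. Any limit point is a maximizer $\hat\bt$ and inherits both bounds.

In all three families, Taylor's formula and (C2) now give
\[
|F_\alpha-F(\bt^*)|\le\|\bxi_{U^+}\|\,\|\hat\bt-\bt^*\|+c_2\|\hat\bt-\bt^*\|^2=O(V).
\]
This completes the proof. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:main}.} Let $\gamma=\epsilon/8$. Two numbers $\pi,\zeta\in(0,1)$, depending only on $\epsilon,c_1,c_2$, are chosen at the end, and $M$ is taken from Lemma~\ref{lem:uniform}. We work on the intersection of ${\cal E}$ with the event of that lemma, and take $n$ large. The letter $C$ denotes constants that depend only on $\epsilon,c_1,c_2$, and not on $\pi$ or $\zeta$. All $o(\cdot)$ and $O(\cdot)$ bounds are nonrandom and uniform in $\alpha$.

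Suppose that an admissible model $\alpha\ne\alpha^*$ has no move of the stated kind. In the notation \eqref{eq:ABU}, this implies
\begin{align}
2\{\ell(\alpha\cup\bar t)-\ell(\alpha)\}&\le(1+\gamma)\omega_t\kappa &&(t\in B),\label{eq:add}\\
2\{\ell(\alpha)-\ell(\alpha\setminus D)\}&\ge(1-\gamma)|D|\kappa &&(D\in{\cal D}).\label{eq:del}
\end{align}

{\it Step 1: linearization.} Lemma~\ref{lem:local} applies with $\Gamma=\bar\Gamma=6\kappa$. Put $\bD=\hat\bt-\bt^*$ and ${\bm g}=\{\nabla F(\hat\bt)\}_B$. Then $\rho_\alpha=1+o(1)$ and $\|\bD\|^2=O(h_ns+k\kappa)=O(K\kappa)$. By (C2), ${\bf H}_U=\bG_U+o(1)$ at all points of $\R^{U^+}$ within distance $O(\sqrt{K\kappa})$ of $\bt^*$. The gradient at $\hat\bt$ vanishes on $\alpha^+$, so integrating the Hessian gives
\begin{equation}
\label{eq:linear}
\bxi_{U^+}-{\bm g}=\bG_U\bD+{\bm e},\qquad \|{\bm e}\|\le\nu\|\bD\|^2=o(\sqrt{k\kappa}).
\end{equation}
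The last bound uses $\nu h_ns=o(\sqrt\kappa)$ and $\nu\sqrt{K\kappa}\to0$.

{\it Step 2: few true terms are omitted.} For $t\in B$ we have $g_t=O(\sqrt\kappa)$. Changing coordinate $t$ of $\hat\bt$ by $g_t$ therefore raises $2F$ by $(1+o(1))g_t^2$. By \eqref{eq:phi} and \eqref{eq:add},
\[
\|{\bm g}\|^2\le(1+\gamma+o(1))\,\omega\kappa,\qquad\text{where }\omega=\sum_{t\in B}\omega_t\ge|B| .
\]
By \eqref{eq:linear}, $\bD=\bO_U(\bxi-{\bm g}-{\bm e})$, and $\bD_B=-\bt_B^*$. The $B\times B$ submatrix of $\bO_U$ has norm at most $1/c_0$. Using \eqref{eq:dual} and then \eqref{eq:RB},
\[
\|\bt_B^*\|\le\frac{\|{\bm g}\|}{c_0}+\frac{R(U,B)}{\sqrt{c_0}}+\frac{\|{\bm e}\|}{c_1}
\le(1+\epsilon/2)\tau\sqrt\omega+C\zeta\sqrt{k\kappa}.
\]
On the other hand, \eqref{eq:signal} gives $\|\bt_B^*\|\ge(1+\epsilon)\tau\sqrt\omega$. Since $\tau\ge\sqrt\kappa$, the two bounds imply
\begin{equation}
\label{eq:fewB}
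\sqrt{|B|\kappa}\le\|\bt_B^*\|\le C\zeta\sqrt{k\kappa}.
\end{equation}
For small $\zeta$ this forces $|B|\le k/2$. Consequently
\[
r_0:=\sum_{D\in{\cal D}}|D|\ge|A|\ge k/2>0 .
\]
The rows of \eqref{eq:linear} indexed by $\alpha^+$ now give
\begin{equation}
\label{eq:fit}
\bD_{\alpha^+}=\bO_\alpha\bxi+{\bm f},\qquad
{\bm f}=\bO_\alpha(\bG_U\bt_B^*-{\bm e}),\qquad \|{\bm f}\|\le C\zeta\sqrt{r_0\kappa}.
\end{equation}

{\it Step 3: a contrast for each block.} Fix $D\in{\cal D}$. Its terms are false, so $\hat\bt_D=\bD_D$. Choose $\ba\in\R^D$ with $(\bO_\alpha\ba)_D=\hat\bt_D$, and put $\bv=\bO_\alpha\ba$. By (C1), $\|\bv\|\le(c_2/c_1)\|\bD\|$. The vector $\hat\bt-\bv$ belongs to the model $\alpha\setminus D$, and
\[
\bv^\top\bG\bv=\ba^\top\bO_\alpha\ba=\ba^\top\bD .
\]
Taylor's formula at $\hat\bt$ gives $2(F_\alpha-F_{\alpha\setminus D})\le(1+o(1))\bv^\top\bG\bv$. With \eqref{eq:phi} and \eqref{eq:del}, this shows that $\ba^\top\bO_\alpha\ba\ge|D|\kappa'$, where $\kappa'=(1-\epsilon/4)\kappa$. Rescaling $\ba$, we obtain $\ba^D\in\R^D$ with
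\[
(\ba^D)^\top\bO_\alpha\ba^D=|D|,\qquad (\ba^D)^\top\bD\ge|D|\sqrt{\kappa'},\qquad \|\ba^D\|^2\le c_2|D| .
\]
Let $\bar\ba=\sum_{D\in{\cal D}}\ba^D$. A term lies in at most two blocks, so $\|\bar\ba\|^2\le2c_2r_0$. By \eqref{eq:fit},
\begin{equation}
\label{eq:lower}
\bar\ba^\top\bO_\alpha\bxi\ge r_0\sqrt{\kappa'}-C\zeta r_0\sqrt\kappa .
\end{equation}

{\it Step 4: random thinning.} Keep the data fixed, and retain each block independently with probability $\pi$. Let ${\rm E}_\pi$ denote expectation over this choice. Let $J$ be the union of the retained blocks, $r$ the sum of their sizes, and $\tilde\ba\in\R^J$ the sum of their vectors $\ba^D$. Then ${\rm E}_\pi r=\pi r_0$, ${\rm E}_\pi\tilde\ba=\pi\bar\ba$, and
\[
{\rm E}_\pi(\tilde\ba^\top\bO_\alpha\tilde\ba)=\pi(1-\pi)r_0+\pi^2\,\bar\ba^\top\bO_\alpha\bar\ba\le\pi r_0(1+2\pi c_2/c_1).
\]
Inequality \eqref{eq:RJ} holds for every outcome of the thinning. Together with $2\log s\le\kappa$, \eqref{eq:fewB}, and Minkowski's inequality, it gives
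\[
\{{\rm E}_\pi R(\alpha,J)^2\}^{1/2}\le\sqrt{2\pi r_0\Lambda}+C\zeta\sqrt{r_0\kappa}.
\]
By \eqref{eq:dual} and the Cauchy--Schwarz inequality,
\[
\pi\,\bar\ba^\top\bO_\alpha\bxi={\rm E}_\pi(\tilde\ba^\top\bO_\alpha\bxi)
\le\sqrt{\pi r_0(1+2\pi c_2/c_1)}\,\big(\sqrt{2\pi r_0\Lambda}+C\zeta\sqrt{r_0\kappa}\big).
\]
Combine this with \eqref{eq:lower}, divide by $\pi r_0\sqrt\kappa$, and use \eqref{eq:kappa}. The result is
\begin{equation}
\label{eq:final}
\sqrt{1-\epsilon/4}\le\sqrt{1+2\pi c_2/c_1}\left(\frac1{\sqrt{1+\epsilon/2}}+\frac{C\zeta}{\sqrt\pi}\right)+C\zeta .
\end{equation}
For $\epsilon\le1$ we have $(1-\epsilon/4)(1+\epsilon/2)>1$. Choosing first $\pi$ and then $\zeta$ small makes \eqref{eq:final} false. Hence no such $\alpha$ exists.

Sets larger than $2K$ entered only through Lemma~\ref{lem:uniform}, which gives the last assertion of the theorem. \qed

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:oracle}.} Correcting moves preserve admissibility. Apply Theorem~\ref{thm:main} repeatedly until $\alpha^*$ is reached, and add the decrements. This proves (a). Since $K\ge3$, all neighbors of $\alpha^*$ are admissible, so $\alpha^*$ is a local solution. No other admissible model is one, by Theorem~\ref{thm:main}. Correcting moves remain available within any set of variables that contains the active ones, which proves (b). Part (c) follows from (b) and Lemma~\ref{lem:local} with $\alpha=\alpha^*$. \qed

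\medskip\noindent
{\bf Proof of Corollary~\ref{cor:greedy}.} We work on the event used for Theorem~\ref{thm:main}, intersected with $\{\ell(\alpha^*)-\ell(\emptyset)\le c_4n_*\}$. Let $\alpha_i$ be the model after $i$ moves, held constant once the search stops. Then $|\alpha_i|\le3i$. Put $E_i=\GIC(\alpha_i)-\GIC(\alpha^*)$ and $d_i=E_i-E_{i+1}\ge0$. We have $E_0\le2c_4n_*$. Because the best move is taken, no addition to $\alpha_i$ raises $2\ell$ by more than $d_i+3\kappa$.

Let $\bar\Gamma=n_*/(s\log n)$, so that $\bar\Gamma/\kappa\to\infty$. If $3i\le K$ and $d_i\le\bar\Gamma/2$, apply Lemma~\ref{lem:local} to $\alpha_i$ with $\Gamma=d_i+3\kappa$, and also to $\alpha^*$. Both values of $\rho$ are $1+o(1)$, so $|\ell(\alpha^*)-\ell(\alpha_i)|\le2|F_{\alpha^*}-F_{\alpha_i}|$. For some constant $C_1\ge1$, therefore,
\[
E_i\le C_1\{sd_i+(s+i)\kappa\}.
\]

Let $I=\lceil(2C_1+4c_4+1)s\log n\rceil=o(K)$, and suppose that $E_I>4C_1I\kappa$. Then each $i<I$ has either $d_i>\bar\Gamma/2$ or $d_i\ge E_i/(2C_1s)$. The first can occur at most $4c_4s\log n$ times. The second can occur at most $2C_1s\log(E_0/E_I)\le2C_1s\log(2c_4n)$ times. The total is less than $I$ for large $n$, a contradiction. Hence $E_I\le4C_1I\kappa$.

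By Corollary~\ref{cor:oracle}(a), an admissible $\alpha_i$ with $i\ge I$ has at most $32C_1I/\epsilon\le K-3$ false terms. By induction, all later models are admissible. By Theorem~\ref{thm:main}, $E_i$ then falls by at least $\epsilon\kappa/8$ per move until $\alpha^*$ is reached. As $E_i\ge0$, this takes at most $32C_1I/\epsilon$ further moves, and the search stops there. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:penalty}.} Consider the false terms $t$ for which $\alpha^*\cup\{t\}$ is a model. Their number is at least $p+m(m-1)/2-s\ge e^\Lambda/2$. For each of them, $\|({\bf I}-\bP_{\alpha^*})\bu_t\|^2\ge c_1$. Let $\bv_t$ be this residual vector scaled to unit length. Adding $t$ raises $2F$ by $(\bv_t^\top\bz)^2$.

Let $\delta=\epsilon/4$ and $d=\lceil c_2/(c_1\delta^2)\rceil$, so that $d\le2K$ for large $n$. If $|\bv_t^\top\bv_{t'}|>\delta$, then $(\bu_{t'}^\top\bv_t)^2>c_1\delta^2\ge c_2/d$. By \eqref{eq:heavy}, each $t$ has fewer than $d$ such $t'$. A greedy choice gives at least $e^\Lambda/(2d)$ terms whose variables $\bv_t^\top\bz$ have pairwise correlations at most $\delta$. By Slepian's inequality, one of them raises $2F$ by at least $(2-\epsilon/2-o_p(1))\Lambda$. Since $\rho_{\alpha^*}\le1+o_p(1)$, inequality \eqref{eq:phi} shows that it raises $2\ell$ by more than $\kappa$ with probability tending to one. \qed

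\medskip
In the last two proofs we draw independent bounded rows. By Hoeffding's inequality, there is a realization in which all empirical first and second moments of the columns involved are within $O(\sqrt{(\log p)/n})$ of their expectations. We fix such a realization. All changes in $2F$ considered below are $O_p(\kappa)=o_p(n)$ uniformly, and $\rho_\emptyset=1+o_p(1)$. Estimating the variance thus multiplies them by $1+o_p(1)$, so it suffices to treat a known variance.

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:signal}.} In each row, let $x_2,\dots,x_p$ be independent symmetric signs. Let $x_1=\varsigma x_2$, where $\varsigma$ is an independent sign with mean $c-1$. The only correlated pairs of terms are $\{1,2\}$ and $\{(1,j),(2,j)\}$ for $j\ge3$, each with correlation $c-1$. The population eigenvalues lie in $[c,2-c]$. Since $K\sqrt{(\log p)/n}\to0$, the eigenvalue claim follows.

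Let ${\bm f}=\sum_{t\in S}\theta_t^*\bu_t$. Then $\bu_t^\top{\bm f}=(1-\epsilon+o(1))\sqrt{\omega_t\kappa}$ for $t\in S$, and $\bu_t^\top{\bm f}=o(\sqrt\kappa)$ uniformly for $t\notin S$. Adding $t$ to the empty model costs $\omega_t\kappa$ and gains $\|(\bP_{\bar t}-\bP_\emptyset)({\bm f}+\bz)\|^2$. The noise part $\|(\bP_{\bar t}-\bP_\emptyset)\bz\|^2$ is $O_p(1)$ for a fixed $t$. By chi-square tail bounds, its maximum is at most $(2+o_p(1))\log p$ over main effects and $(4+o_p(1))\log p$ over interactions. Up to a uniform $o_p(\kappa)$, the gain is therefore bounded as follows.
\begin{itemize}
\item If $\bar t\cap S=\emptyset$, it is at most $2\log p$ for a main effect and $4\log p$ for an interaction.
\item If $t\in S$, it is at most $(1-\epsilon)^2\omega_t\kappa$.
\item In case (ii) with $t=(1,2)$, it is at most $2(1-\epsilon)^2\kappa/c\le3(1-\epsilon)^2\kappa$, because $\|{\bm f}\|^2=2(1-\epsilon)^2\kappa/c+o(\kappa)$.
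\item In case (ii) with $t=(1,j)$ or $(2,j)$ and $j\ge3$, the three columns are asymptotically orthonormal, and it is at most $\kappa+4\log p$.
\end{itemize}
Each bound is below $\omega_t\kappa$ by a fixed multiple of $\kappa$. So no move improves the empty model. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:order}.} Split the variables into $K$ groups of size at least $\lfloor p/K\rfloor$. In each row, take independent symmetric signs $v_1,\dots,v_p,\varsigma_1,\dots,\varsigma_K$, and put
\[
x_j=v_j/K+\varsigma_l-\bar\varsigma\quad\text{for $j$ in group $l$},\qquad \bar\varsigma=\frac1K\sum_{l=1}^K\varsigma_l .
\]
A combination $\sum_ta_tx_t$ has covariance $a_j/K$ with $v_j$, and covariance $a_{(j,j')}/K^2$ with $v_jv_{j'}$. By Bessel's inequality its variance is at least $\|\ba\|^2/K^4$. Every term has variance at most $81$, so the population correlation matrix has smallest eigenvalue at least $1/(81K^4)$. This gives the lower bound in (C1). The upper bound $MK$ follows from the trace.

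The variables $Z_j=\bv_j^\top\bz/\sqrt n$ are standard normal with correlations $o(1)$. Let $j_l$ maximize $Z_j$ in group $l$. By Slepian's inequality and a union bound, each $Z_{j_l}$, and also $\max_j|Z_j|$, equals $(1+o_p(1))\sqrt{2\log p}$. Let $\alpha=\{j_1,\dots,j_K\}$. Since ${\bm\beta}^*={\bm 0}$, we have $2F_T=\|\bP_T\bz\|^2$ for every model $T$. The span of $\alpha$ contains $K\sum_l{\bm x}_{j_l}=\sum_l\bv_{j_l}$, so
\[
2F_\alpha\ge(2K-o_p(1))\log p .
\]

Delete one variable. The covariance matrix of the remaining $K-1$ has smallest eigenvalue at least $1/K$, and ${\bm x}_j^\top\bz/\sqrt n=Z_j/K+O_p(1)$ uniformly in $j$. The smaller model thus has $2F\le(2+o_p(1))\log p$. The loss is at least $(2K-2-o_p(1))\log p$, which exceeds $\kappa$.

Next, add a term that brings in $r\le2$ new main effects. The enlarged model lies in the span of ${\bm 1}$, the $K$ columns ${\bm\varsigma}_l$, $K+r$ of the columns $\bv_j$, and at most one centered interaction column. These vectors are asymptotically orthogonal, because an interaction is an even function of the signs. Uniformly over interactions, $(\bu_t^\top\bz)^2\le(4+o_p(1))\log p$. Hence the gain in $2F$ is at most $(2+o_p(1))\log p$ for a main effect, and $(2r+4+o_p(1))\log p$ for an interaction. The costs are $a\log p$ and $(r+1)a\log p$, which are larger because $a>4$. So $\alpha$ is a local solution with probability tending to one. \qed

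\begin{thebibliography}{99}
\bibitem{bachoc2018}
Bachoc, F., Blanchard, G., and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. {\it Electronic Journal of Statistics}, {\bf 12}, 3736--3757.
\bibitem{balogh2015}
Balogh, J., Morris, R., and Samotij, W. (2015). Independent sets in hypergraphs. {\it Journal of the American Mathematical Society}, {\bf 28}, 669--709.
\bibitem{bien2013}
Bien, J., Taylor, J., and Tibshirani, R. (2013). A lasso for hierarchical interactions. {\it Annals of Statistics}, {\bf 41}, 1111--1141.
\bibitem{bourgain1987}
Bourgain, J., and Tzafriri, L. (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. {\it Israel Journal of Mathematics}, {\bf 57}, 137--224.
\bibitem{butucea2018}
Butucea, C., Ndaoud, M., Stepanova, N.A., and Tsybakov, A.B. (2018). Variable selection with Hamming loss. {\it Annals of Statistics}, {\bf 46}, 1837--1875.
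\bibitem{chen2008}
Chen, J., and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. {\it Biometrika}, {\bf 95}, 759--771.
\bibitem{choi2010}
Choi, N.H., Li, W., and Zhu, J. (2010). Variable selection with the strong heredity constraint and its oracle property. {\it Journal of the American Statistical Association}, {\bf 105}, 354--364.
\bibitem{foygel2011}
Foygel, R., and Drton, M. (2011). Bayesian model choice and information criteria in sparse generalized linear models. arXiv:1112.5635.
\bibitem{hao2018}
Hao, N., Feng, Y., and Zhang, H.H. (2018). Model selection for high-dimensional quadratic regression via regularization. {\it Journal of the American Statistical Association}, {\bf 113}, 615--625.
\bibitem{hazimeh2020}
Hazimeh, H., and Mazumder, R. (2020). Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. {\it Operations Research}, {\bf 68}, 1517--1537.
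\bibitem{jin2014}
Jin, J., Zhang, C.H., and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. {\it Journal of Machine Learning Research}, {\bf 15}, 2723--2772.
\bibitem{kleitman1982}
Kleitman, D.J., and Winston, K.J. (1982). On the number of graphs without 4-cycles. {\it Discrete Mathematics}, {\bf 41}, 167--172.
\bibitem{lee2024}
Lee, J., Chae, M., and Martin, R. (2024). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
\bibitem{loh2015}
Loh, P.L., and Wainwright, M.J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. {\it Journal of Machine Learning Research}, {\bf 16}, 559--616.
\bibitem{luo2011}
Luo, S., and Chen, Z. (2011). Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. arXiv:1107.2502.
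\bibitem{saxton2015}
Saxton, D., and Thomason, A. (2015). Hypergraph containers. {\it Inventiones Mathematicae}, {\bf 201}, 925--992.
\bibitem{she2018}
She, Y., Wang, Z., and Jiang, H. (2018). Group regularized estimation under structural hierarchy. {\it Journal of the American Statistical Association}, {\bf 113}, 445--454.
\bibitem{vershynin2018}
Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press, Cambridge, UK.
\bibitem{yang2016}
Yang, Y., Wainwright, M.J., and Jordan, M.I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. {\it Annals of Statistics}, {\bf 44}, 2497--2532.
\bibitem{zhanghuang2008}
Zhang, C.H., and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. {\it Annals of Statistics}, {\bf 36}, 1567--1594.
\bibitem{zhangzhang2012}
Zhang, C.H., and Zhang, Tong (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. {\it Statistical Science}, {\bf 27}, 576--593.
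\bibitem{zhang2011}
Zhang, Tong (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. {\it IEEE Transactions on Information Theory}, {\bf 57}, 4689--4708.
\bibitem{zhang2024}
Zhang, Tonglin (2024). Selection of ultrahigh-dimensional interactions using $L_0$ penalty. arXiv:2412.03918.
\bibitem{zhou2022}
Zhou, Q., Yang, J., Vats, D., Roberts, G.O., and Rosenthal, J.S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. {\it Journal of the Royal Statistical Society Series B}, {\bf 84}, 1751--1784.
\bibitem{zhu2020}
Zhu, J., Wen, C., Zhu, J., Zhang, H., and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. {\it Proceedings of the National Academy of Sciences}, {\bf 117}, 33117--33123.
\bibitem{zhu2023}
Zhu, J., Zhu, J., Tang, B., Chen, X., Lin, H., and Wang, X. (2023). Best-subset selection in generalized linear models: a fast and consistent algorithm via splicing technique. arXiv:2308.00251.
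\end{thebibliography}
\end{document}
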